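# How slowly can the preconditioned PDHG method converge? The exact non-ergodic exponent in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-ergodic rate of the preconditioned primal-dual hybrid gradient method (PrePDHG) is $o(1/\sqrt t)$. Ma, Cai, Jiang and Han asked whether it can be improved to $O(1/t)$. The known lower bounds either use an infinite-dimensional space or change the problem with $t$. We determine how slowly the method can converge on one fixed finite-dimensional convex problem. Let $p$ be the smaller of the primal and dual dimensions, and let
$$\alpha_p=\min_{q\ge1}\frac{2+q^p}{2+2q^{p-1}}=\frac12+\frac{1+\log p}{2p}+O\Big(\frac{\log^2p}{p^2}\Big).$$
Assuming only convexity and the existence of a saddle point, we prove that the residual cannot stay above a multiple of $t^{-\alpha}$ when $\alpha<\alpha_p$. For every $p\ge4$ and $\alpha\in(\alpha_p,1)$, we construct a problem with $p$ linear constraints whose residual has exact order $t^{-\alpha}$. Both results cover the whole stepsize range with the constant $4/3$, for which we also prove the last-iterate rate $o(1/\sqrt t)$. The same exponent is exact for the proximal point method in $\mathbb R^{2p+1}$.

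## 1 Introduction

The subject of this paper is the min-max problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g^*(y),\tag{PD}$$
with proper closed convex $f$ and $g$. The PDHG method [2] and its preconditioned form [3] solve it as follows.

> **PrePDHG procedure for (PD).** Fix symmetric matrices $M_1,M_2$ and iterate
> $$\begin{aligned}x^{k+1}&=\arg\min_x\ f(x)+\langle Kx,y^k\rangle+\tfrac12\|x-x^k\|_{M_1}^2,\\ y^{k+1}&=\arg\min_y\ g^*(y)-\langle K(2x^{k+1}-x^k),y\rangle+\tfrac12\|y-y^k\|_{M_2}^2.\end{aligned}\tag{1.1}$$

Plain PDHG is the case $M_1=\tau^{-1}I$, $M_2=\sigma^{-1}I$. Other choices give ADMM and the Douglas–Rachford method. The classical requirement $\tau\sigma\|K\|^2<1$ was relaxed to $\tau\sigma\|K\|^2<4/3$ in [5, 6]; see also [7]. For general preconditioners, Ma, Cai, Jiang and Han [1] proved convergence under the tight condition
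$$\bar M_1:=M_1+\tfrac12\Sigma_f\succ0,\qquad M_2\succ0,\qquad \vartheta:=\big\|M_2^{-1/2}K\bar M_1^{-1/2}\big\|^2<\tfrac43,\tag{1.2}$$
where $\Sigma_f\succeq0$ is a convexity modulus of $f$. They obtained the rate $o(1/\sqrt t)$ for the KKT and function value residuals. It holds at a best iterate under (1.2), and at the last iterate when $\vartheta<1$. Since the ergodic function value rate is $O(1/t)$, they asked whether the non-ergodic rate is also $O(1/t)$ [1, Section 3.4].

The exponent $1/2$ is common to methods of this type [8, 9, 10], and it is known to be optimal in two senses. Davis and Yin [9] gave, for each $\alpha>1/2$, an *infinite-dimensional* problem with residual $\Omega(t^{-\alpha})$. Gu and Yang [11] and Chen et al. [12] gave low-dimensional examples that *depend on the horizon $t$*. As [12, Remark 1] points out, such examples do not provide a single instance that stays slow. Faster rates for a fixed problem are available under regularity assumptions such as error bounds [13]. We therefore ask: *which power laws can persist on one finite-dimensional convex problem?*

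The answer depends on $p=\min\{m,n\}$ through
$$\alpha_p:=\min_{q\ge1}\varphi_p(q),\qquad \varphi_p(q):=\frac{2+q^p}{2+2q^{p-1}}.\tag{1.3}$$

| $p$ | $1,2,3$ | $4$ | $5$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha_p$ | $3/4$ | $0.743$ | $0.729$ | $0.665$ | $0.528$ | $\to1/2$ |

Our contributions are the following.

Firstly, the last iterate has rate $o(1/\sqrt t)$ under (1.2) alone (Theorem 3.1). This includes $\vartheta>1$, where the natural metric of the method is indefinite.

Secondly, every finite-dimensional problem beats this rate by a power of $t$ infinitely often (Theorem 3.2). For $\alpha<\alpha_p$ there is an $L$ such that every late window $[N,N^L]$ contains an iterate with residual $O(t^{-\alpha})$. The constants are uniform in $f$ and $g$. Hence the Davis–Yin lower bounds cannot all be realized in a fixed dimension.

Thirdly, $\alpha_p$ is exact for all $p\ge4$ (Theorem 4.1). For every $\alpha\in(\alpha_p,1)$ and every $\vartheta\in(0,4/3)$, there is a problem on which both residuals have order $t^{-\alpha}$. Persistent exponents below $1$ already occur for $p=2$. In particular, the question of [1] has a negative answer.

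Finally, the same exponent governs the proximal point method for maximal monotone operators (Theorem 5.1).

Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 treats the proximal point method, and Section 6 lists the cases that remain open.

## 2 Notations and Preliminaries

For symmetric $M$ we write $\|z\|_M^2=\langle z,Mz\rangle$, which may be negative. The matrix $\Sigma_f\succeq0$ satisfies $\langle\xi-\xi',x-x'\rangle\ge\|x-x'\|_{\Sigma_f}^2$ whenever $\xi\in\partial f(x)$ and $\xi'\in\partial f(x')$. The choice $\Sigma_f=0$ is always allowed.

We assume (1.2) and fix a saddle point $z^\star$. Put $z^k=(x^k,y^k)$ and $D=\|z^0-z^\star\|$. The KKT residual at time $t$ and the function value residual from time $t$ on are
$$\begin{aligned}\mathcal R_t&=\max\{\operatorname{dist}(0,\partial f(x^t)+K^{\mathsf T}y^t),\ \operatorname{dist}(0,\partial g^*(y^t)-Kx^t)\},\\ \mathcal G_t&=\sup_{k\ge t}\ \sup_{\|(x,y)-z^\star\|\le1}\ \{\mathcal L(x^k,y)-\mathcal L(x,y^k)\}.\end{aligned}$$

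Following [4], define
$$\mathcal A(x,y)=(\partial f(x)+K^{\mathsf T}y)\times(\partial g^*(y)-Kx),\qquad P=\begin{pmatrix}M_1&-K^{\mathsf T}\\-K&M_2\end{pmatrix}.$$
For $k\ge1$, the optimality conditions of (1.1) read
$$a^k=(a_x^k,a_y^k):=-Pd^k\in\mathcal A(z^k),\qquad d^k:=z^k-z^{k-1}.\tag{2.1}$$
By (2.1) and convexity,
$$\mathcal R_t\le\|a^t\|,\qquad 0\le\mathcal G_t\le\sup_{k\ge t}\|a^k\|\,(1+\|z^k-z^\star\|).\tag{2.2}$$
For every $z$ we have the identity
$$2\langle a^k,z^k-z\rangle=\|z^{k-1}-z\|_P^2-\|z^k-z\|_P^2-\|d^k\|_P^2.\tag{2.3}$$
We also put
$$E_{k,l}:=\langle a^k-a^l,z^k-z^l\rangle\ \ge\ \|x^k-x^l\|_{\Sigma_f}^2.$$

**Lemma 2.1** ([1, Theorem 3.1]). *Under (1.2), the sequence $\{z^k\}$ converges to a saddle point of (PD).*

The examples of Section 4 use the numbers
$$\bar\alpha_p:=\min\{\varphi_p(q):q^{2p-1}\ge2\}.$$

**Lemma 2.2.** *For $p\le3$ we have $\alpha_p=3/4$ and $\bar\alpha_p=2^{-(p-1)/(2p-1)}$. For $p\ge4$,*
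$$\bar\alpha_p=\alpha_p=\frac{p\,q_p}{2(p-1)},\qquad\text{where }q_p>1\text{ solves }q^p+pq=2(p-1).$$
*Moreover, $\alpha_p=\frac12+\frac{1+\log p}{2p}+O(p^{-2}\log^2p)$.*

*Proof.* The derivative $\varphi_p'(q)$ has the sign of the increasing function $q^p+pq-2(p-1)$, which equals $3-p$ at $q=1$. At $q_*=2^{1/(2p-1)}$ we have $\varphi_p(q_*)=q_*^{1-p}$. This settles $p\le3$.

For $p\ge4$ we have $q_*<1.11$ and $q_*^p<1.5$. Hence $\varphi_p'(q_*)<0$, and both minima are attained at $q_p$. The value there is the quotient of the derivatives of the numerator and denominator of $\varphi_p$. Finally, $q_p^p<p$, so $q_p=1+O(p^{-1}\log p)$ and $q_p^p=p-O(\log p)$. Taking $p$-th roots gives the expansion. ∎

We will use the equivalence
$$\alpha<\varphi_p(q)\iff(\alpha-q/2)\,q^{p-1}<1-\alpha,\tag{2.4}$$
which also holds with both inequalities reversed.

## 3 The Preconditioned PDHG and its Non-ergodic Rate

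In this section $C$ and $c$ denote positive constants depending only on $K,M_1,M_2,\Sigma_f$.

### 3.1 Last-Iterate Rate under Condition (1.2)

The first lemma shows that the steps are monotone up to a constant. Its proof adds a monotonicity inequality between non-consecutive iterates, a device familiar from [15, 16].

**Lemma 3.1.** *For $l\ge k\ge1$,*
$$\|d^l\|^2+\sum_{j>k}\|d^j-d^{j-1}\|^2\le C\|d^k\|^2.$$

*Proof.* By restarting at $z^{k-1}$, we may assume $k=1$. Since $M_1+\Sigma_f\succ0$ and $M_2\succ0$, one step of (1.1) is a $C$-Lipschitz map. In particular $\|d^2\|\le C\|d^1\|$.

Write $d^j=(u_j,w_j)$ and $d_j'=(u_j',w_j')=d^j-d^{j-1}$. Put $|u|=\|u\|_{\bar M_1}$, $|w|=\|w\|_{M_2}$ and $[u,w]=\langle Ku,w\rangle$, so that $[u,w]\le\sqrt\vartheta\,|u||w|$.

Apply monotonicity to the pairs $(x^j,x^{j-1})$, $(y^j,y^{j-1})$ and $(y^j,y^{j-2})$. For $j\ge3$ this gives
$$\begin{aligned}\langle M_1u_j',u_j\rangle+\|u_j\|_{\Sigma_f}^2+[u_j,w_{j-1}]&\le0,\\ \langle M_2w_j',w_j\rangle-[u_j+u_j',w_j]&\le0,\\ \langle M_2(w_j'+w_{j-1}'),w_j+w_{j-1}\rangle-[2u_j+u_{j-1}',w_j+w_{j-1}]&\le0.\end{aligned}$$
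Their sum with weights $1,\frac13,\frac16$ is $V_j-V_{j-1}+S_j+\frac14\|u_j+u_{j-1}\|_{\Sigma_f}^2\le0$, where
$$\begin{aligned}V_j&=\tfrac12|u_j|^2+\tfrac14\|u_j\|_{\Sigma_f}^2+\tfrac16|w_j|^2+\tfrac1{12}|w_j+w_{j-1}|^2-\tfrac23[u_j,w_j]+\tfrac13[u_j',w_j],\\ S_j&=\tfrac12|u_j'|^2+\tfrac16|w_j'|^2+\tfrac1{12}|w_j'+w_{j-1}'|^2-\tfrac23[u_j',w_j']-\tfrac16[u_{j-1}',w_j'].\end{aligned}$$

Consider $\sum_jS_j$ for an arbitrary finitely supported sequence $(u_j',w_j')_{j\in\mathbb Z}$. Let
$$X=\tfrac12\sum|u_j'|^2,\quad B=\sum|w_j'|^2,\quad B'=\sum|w_j'+w_{j-1}'|^2,\quad Y=\tfrac1{12}(2B+B').$$
Then $\sum|4w_j'+w_{j+1}'|^2=9B+4B'\le54Y$. Therefore
$$\sum S_j=X+Y-\tfrac16\sum[u_j',4w_j'+w_{j+1}']\ge X+Y-\sqrt{3\vartheta XY}\ge\Big(1-\frac{\sqrt{3\vartheta}}2\Big)(X+Y).$$
The coefficient is positive by (1.2).

Apply this to $d_2',\dots,d_l'$, extended by zeros. Accounting for the boundary terms, we obtain
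$$V_l+c\sum_{j=2}^l\|d_j'\|^2\le C\|d^1\|^2+C\|d_l'\|^2.\tag{3.1}$$
By Lemma 2.1, $V_l\to0$ and $d_l'\to0$. Hence $\sum_{j\ge2}\|d_j'\|^2\le C\|d^1\|^2$. Since $\frac23\sqrt\vartheta<1$, we also have
$$V_l\ge\tfrac12|u_l|^2+\tfrac12|w_l|^2-\tfrac23[u_l,w_l]-C\|d^l\|\|d_l'\|\ge c\|d^l\|^2-C\|d_l'\|^2.$$
Inserting this in (3.1) bounds $\|d^l\|$. ∎

**Theorem 3.1.** *Under (1.2),*
$$\sup_k\|z^k-z^\star\|^2+\sum_{k\ge1}\|d^k\|^2\le CD^2.\tag{3.2}$$
*Moreover, $\mathcal R_t\le CD/\sqrt t$, and both $\mathcal R_t$ and $\mathcal G_t$ are $o(1/\sqrt t)$.*

*Proof.* Let $(\Delta z,\Delta a)$ be the difference of two points of the graph of $\mathcal A$. Monotonicity of $\partial f$ gives $\langle K\Delta x,\Delta y\rangle\le\langle\Delta a_x,\Delta x\rangle-\|\Delta x\|_{\Sigma_f}^2$. Hence
$$\|\Delta z\|_P^2\ge\|\Delta x\|_{M_1+2\Sigma_f}^2+\|\Delta y\|_{M_2}^2-2\langle\Delta a_x,\Delta x\rangle\ge c\|\Delta z\|^2-C\|\Delta a\|^2.\tag{3.3}$$

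Summing (2.3) with $z=z^\star$ gives $\|z^t-z^\star\|_P^2+\sum_{k\le t}\|d^k\|_P^2\le CD^2$. Also $\|d^1\|\le CD$, because the iteration map is Lipschitz and fixes $z^\star$. Apply (3.3) to $z^t-z^\star$ and to each $d^k$ with $k\ge2$. By Lemma 3.1 the terms $\|\Delta a\|^2$ add up to at most $CD^2$, which proves (3.2).

Lemma 3.1 also gives $t\|d^t\|^2\le C\sum_{t/2\le k\le t}\|d^k\|^2$. The rates follow from (3.2) and (2.2). ∎

### 3.2 Two Consequences of Convexity

The quantities $E_{k,l}$ are small on average. This is a quantitative counterpart of the fact that a contraction semigroup acts isometrically on its limit sets [14].

**Lemma 3.2.** *For $T\ge1$, $j\ge0$ and finite intervals $I,I'$ of positive integers,*
$$\sum_{k\ge T}E_{k,k+j}\le Cj^2\|d^T\|^2,\qquad \sum_{k\in I,\,l\in I'}E_{k,l}\le CD^2(|I|+|I'|).$$

*Proof.* Put $\delta^k=z^{k+j}-z^k$. Then
$$2E_{k,k+j}=\|\delta^{k-1}\|_P^2-\|\delta^k\|_P^2-\|d^{k+j}-d^k\|_P^2.$$
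By Lemma 3.1, $\|\delta^k\|\le Cj\|d^T\|$ for $k\ge T-1$, and $\sum_{k\ge T}\|d^{k+j}-d^k\|^2\le Cj^2\|d^T\|^2$. Summation gives the first bound.

For the second, write $E_{k,l}=\langle a^k,z^k-z^l\rangle+\langle a^l,z^l-z^k\rangle$. By (2.3) and (3.2), the first term sums over $k\in I$ to at most $CD^2$ for each $l$. The second term is symmetric. ∎

A *filter* is a finitely supported real sequence $\phi=(\phi_k)_{k\ge1}$ with $\sum_k\phi_k=0$. We write $\phi z=\sum_k\phi_kz^k$, and similarly $\phi a$, $\phi x$ and so on. For two filters put
$$E(\phi,\psi)=\sum_{k,l}|\phi_k||\psi_l|E_{k,l}.$$

**Lemma 3.3.** *For all filters $\phi,\psi$,*
$$|\langle\phi a_x-K^{\mathsf T}\phi y,\psi x\rangle|\le E(\phi,\psi),\tag{3.4}$$
$$|\langle\phi a_y,\psi y\rangle+\langle\psi a_x,\phi x\rangle|\le2E(\phi,\psi).\tag{3.5}$$

*Proof.* Let $B_{k,l}=f(x^l)-f(x^k)-\langle a_x^k-K^{\mathsf T}y^k,x^l-x^k\rangle\ge0$. The number $E_{k,l}$ is the sum of $B_{k,l}$, $B_{l,k}$ and the two analogous terms for $g^*$. Thus $B_{k,l}\le E_{k,l}$.

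In $\sum\phi_k\psi_lB_{k,l}$, all terms depending on only one index cancel. This gives (3.4). The same argument for $g^*$ gives $|\langle\phi a_y+K\phi x,\psi y\rangle|\le E(\phi,\psi)$. Combine it with (3.4) for $(\psi,\phi)$. The terms containing $K$ cancel, and (3.5) follows. ∎

### 3.3 The Dimension-Dependent Rate

**Theorem 3.2.** *Let $p=\min\{m,n\}$ and $1/2<\alpha<\alpha_p$. There are $L=L(p,\alpha)$ and $N_0=N_0(\alpha,K,M_1,M_2,\Sigma_f)$ such that every window $[N,N^L]$ with $N\ge N_0$ contains an integer $t$ with*
$$\|d^t\|\le Dt^{-\alpha},\qquad \mathcal R_t\le CDt^{-\alpha},\qquad \mathcal G_t\le CD(1+D)t^{-\alpha}.$$
*In particular, $\liminf t^\alpha\mathcal R_t=\liminf t^\alpha\mathcal G_t=0$ for every $\alpha<\alpha_p$.*

The proof has three parts. A slow orbit must oscillate, and its period must grow with time. Oscillations with different periods use independent directions, unless the later one is very small. A count of the available directions then gives (1.3).

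By (2.2), Lemma 3.1 and (3.2), only the bound on $\|d^t\|$ needs proof. Fix $L>1$ and suppose that no $N_0$ works. Then there is a sequence of problems with the same matrices, with $N\to\infty$, on which the bound fails throughout the window. Rescaling, we may assume
$$D=1,\qquad \|d^t\|>t^{-\alpha}\quad\text{for all }t\in[N,N^L].\tag{3.6}$$

Along this sequence, $A\lessapprox B$ means $A\le N^{o(1)}B$, and $A\approx B$ means $A\lessapprox B\lessapprox A$. We write $A\ll B$ if $A\le N^{-\epsilon}B$ for some fixed $\epsilon>0$ and all large $N$. Put
$$e_{k,W}=z^{k+2W}-2z^{k+W}+z^k.$$

**Lemma 3.4.** *Assume (3.6) and fix $\tau\in[1,L)$. There are integers $T\approx N^\tau$ and $W$, and a set $S$ of integers in $[T,2T)$ with $|S|\approx T$, such that $v:=\sup_{k\ge T}\|d^k\|$ satisfies*
$$v\ge T^{-\alpha},\qquad T^{1/2}\lessapprox W\lessapprox T^\alpha,\qquad \|e_{k,W}\|_P^2\approx v^2W^2\ \text{ uniformly for }k\in S.$$

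*Proof.* The function $\bar v(T)=\sup_{k\ge T}\|d^k\|$ is nonincreasing and lies in $[N^{-L},C]$ on the window. Among the first $\lceil\sqrt{\log N}\rceil$ numbers $T=2^j\lceil N^\tau\rceil$, one therefore satisfies $\bar v(T)\approx\bar v(2T)$. Fix this $T$. Lemma 3.1 gives $\|d^{k+1}\|\approx v\ge T^{-\alpha}$ for $T\le k<2T$.

Let $H$ be the power of two in $[T,2T)$. Telescoping gives
$$d^{k+1}=\frac{z^{k+H}-z^k}{H}-\sum_{W=1,2,4,\dots,H/2}\frac{e_{k,W}}{2W}.$$
The first term has norm at most $C/T\ll v$, and the sum has $O(\log N)$ terms. So each $k$ has a $W$ with $\|e_{k,W}\|\approx vW$. A single $W$ serves a set $S$ with $|S|\approx T$.

The iterates are bounded, so $W\lessapprox1/v\le T^\alpha$. Also
$$e_{k,W}=\sum_{i,j=1}^W(d^{k+i+j}-d^{k+i+j-1}).$$
Minkowski's inequality and Lemma 3.1 give $\sum_{k\ge T}\|e_{k,W}\|^2\le CW^4v^2$. Hence $T\lessapprox W^2$.

It remains to pass to the form $P$. Let $\nu$ be the filter with entries $1,-2,1$ at $k,k+W,k+2W$, so that $\nu z=e_{k,W}$. Then $\|\nu a\|\le Cv$, $\|\nu z\|\le2vW$ and $E(\nu,\nu)\le Cv^2W$. By (3.4), $|\langle K\nu x,\nu y\rangle|\le Cv^2W$. Moreover,
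$$\|\nu x\|_{\Sigma_f}^2\le2E_{k,k+W}+2E_{k+W,k+2W}\le Cv^2W.$$
Thus $\|\nu z\|_P^2=\|\nu x\|_{\bar M_1}^2+\|\nu y\|_{M_2}^2+O(v^2W)\approx v^2W^2$ for $k\in S$. ∎

We will use finitely many values of $\tau$. After passing to a subsequence, the limits
$$w(\tau):=\lim\frac{\log W}{\log N}\in[\tau/2,\ \alpha\tau]\tag{3.7}$$
exist for all of them. The dimension enters through the next lemma.

**Lemma 3.5.** *Suppose that $\tau_0<\dots<\tau_p$ and $w(\tau_0)<\dots<w(\tau_p)$. Then some $j\ge1$ satisfies*
$$\alpha\tau_j-w(\tau_j)\ge(1-\alpha)\tau_0.$$

*Proof.* Suppose not. Let $T_i,W_i,S_i,v_i$ be the data of Lemma 3.4 for $\tau_i$. Then
$$W_i\ll W_j\quad\text{and}\quad1/T_i\ll v_iv_jW_j\qquad(i<j).\tag{3.8}$$

Choose $k_i\in S_i$ uniformly and independently. Define two *filters of level $i$*:

- $\nu_i$ has entries $1,-2,1$ at $k_i,k_i+W_i,k_i+2W_i$;
- $\mu_i$ equals $-1/W_i$ on $(k_i,k_i+W_i]$ and $1/W_i$ on $(k_i+W_i,k_i+2W_i]$.

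Each of them has $\ell_1$ norm at most $4$ and satisfies $\|\phi a\|\le Cv_i$ and $\|\phi z\|\le Cv_iW_i$. By (2.1),
$$\mu_ia=-P(\nu_iz)/W_i.\tag{3.9}$$

Let $\phi$ have level $i$ and $\psi$ have level $j$. Apply Lemma 3.2 for each fixed pair of offsets from $k_i$ and $k_j$. The expectation of $E(\phi,\psi)$ is at most
$$\frac{C(T_i+T_j)}{|S_i||S_j|}\approx\frac1{T_i}\quad\text{if }i<j,\qquad\qquad\frac{Cv_i^2W_i^2}{|S_i|}\ll v_i^2W_i\quad\text{if }i=j.$$
By (3.8) and Markov's inequality, we can fix the $k_i$ so that
$$E(\phi,\psi)\ll v_iv_jW_j\qquad\text{for all such }\phi,\psi\text{ with }i\le j.\tag{3.10}$$

For arbitrary levels $i,j$, define the bounded quantities
$$X(\phi,\psi)=\frac{\langle\phi a_x,\psi x\rangle}{v_iv_jW_j},\qquad Y(\phi,\psi)=\frac{\langle\phi a_y,\psi y\rangle}{v_iv_jW_j}.$$
If $i<j$, apply (3.5) to $(\phi,\psi)$ and to $(\psi,\phi)$. Together with (3.8) and (3.10), this gives
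$$|X(\phi,\psi)|+|Y(\phi,\psi)|\le C\frac{W_i}{W_j}+\frac{4E(\phi,\psi)}{v_iv_jW_j}\ll1.\tag{3.11}$$
If $i=j$, then (3.5) and (3.10) give $|Y(\phi,\psi)+X(\psi,\phi)|\ll1$. On the other hand, (3.9) and Lemma 3.4 give $|X(\mu_i,\nu_i)+Y(\mu_i,\nu_i)|\approx1$. Hence
$$|Y(\mu_i,\nu_i)-Y(\nu_i,\mu_i)|\approx1.$$
We can thus order the two filters of level $i$ as $(\phi_i,\psi_i)$ so that $|Y(\phi_i,\psi_i)|\approx1$.

Consider the matrix $(Y(\phi_i,\psi_j))_{i,j=0}^p$. In its determinant, the diagonal product has modulus $\approx1$. Every other product contains an entry above the diagonal, and so is $\ll1$ by (3.11). The matrix is therefore nonsingular for large $N$.

Its entries are inner products of the vectors $\phi_ia_y/v_i$ and $\psi_jy/(v_jW_j)$ in $\mathbb R^m$. Hence $p+1\le m$. The same argument with $X$ gives $p+1\le n$. This contradicts $p=\min\{m,n\}$. ∎

*Proof of Theorem 3.2.* By (2.4), there are $h>1$ and a real $p'>p$ such that $h\alpha<1$ and
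$$(h\alpha-q/2)\,q^{p'-1}<1-\alpha\qquad(1\le q\le2).\tag{3.12}$$
Take $L=2^{1+pp'/(p'-p)}$, assume (3.6), and define $w$ on the grid $\{1,h,h^2,\dots\}\cap[1,L)$.

Let $1=\sigma_0<\sigma_1<\dots<\sigma_J$ be the grid points at which $w$ exceeds all its earlier values. For $l<J$, the grid point $\sigma_{l+1}/h$ has $w$-value at most $w(\sigma_l)$. By (3.7),
$$\sigma_{l+1}\le2h\,w(\sigma_l)<2\sigma_l.\tag{3.13}$$
The same reasoning at the last grid point gives $L<2\sigma_J$. In particular $J\ge1$.

For $l<J$, put
$$q_l=\sigma_{l+1}/\sigma_l\in(1,2),\qquad I_l=(\sigma_{l+1}q_l^{-p'},\ \sigma_{l+1}].$$
By (3.12) and (3.13),
$$h\big(\alpha\sigma_l-w(\sigma_l)\big)\le(h\alpha-q_l/2)\sigma_l<(1-\alpha)\inf I_l.\tag{3.14}$$

We claim that no point lies in more than $p$ of the intervals $I_l$. Let $\lambda\in(\sigma_{j-1},\sigma_j]$. If $\lambda\in I_l$, then $l\ge j-1$, and (3.14) gives
$$\alpha\sigma_l-w(\sigma_l)<(1-\alpha)\sigma_j/h.$$
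Suppose there were $p$ such indices $l\ge j$. The corresponding $\sigma_l$, together with $\tau_0=\sigma_j/h$, would contradict Lemma 3.5. So there are at most $p-1$ of them, and the claim holds for $\lambda>1$. An interval $I_l$ containing some $\lambda\le1$ also contains $\sigma_1$, so the claim holds there too.

All $I_l$ lie in $(2^{-p'},\sigma_J]$. Integrating the sum of their indicator functions against $d\lambda/\lambda$ gives
$$p'\log\sigma_J=\sum_{l<J}p'\log q_l\le p\,(\log\sigma_J+p'\log2).$$
Thus $2\sigma_J\le L$, a contradiction. ∎

## 4 Tightness of the Exponent $\alpha_p$

**Theorem 4.1.** *Let $p\ge2$, $\bar\alpha_p<\alpha<1$ and $0<\vartheta<4/3$. Take*
$$n=2p+1,\quad m=p,\quad K=(0\ \ \sqrt\vartheta I_p),\quad g^*=0,\quad M_1=I,\quad M_2=I,\quad\Sigma_f=0.$$
*There are a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ and a starting point such that $z^\star=0$ is a saddle point and*
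$$\mathcal R_t=\Theta(t^{-\alpha}),\qquad\mathcal G_t=\Theta(t^{-\alpha}).$$

Since $\bar\alpha_p=\alpha_p$ for $p\ge4$, this matches Theorem 3.2.

As in [9, 11, 12], the building block is a slow planar rotation. The example of [9] gives each frequency its own plane. Here $p$ planes are reused in turn, and one additional, slowly moving coordinate supplies the convexity needed to change their frequencies. We first build the orbit and then define $f$ as a supremum of affine functions, as in convex interpolation [16, 18].

### 4.1 Choice of the Parameters

Take $q$ with $q^{2p-1}\ge2$ and $\varphi_p(q)<\alpha$. The first condition is equivalent to $\varphi_p(q)q^{p-1}\ge1$. With (2.4) we obtain
$$(\alpha-q/2)q^{p-1}>1-\alpha,\qquad\alpha q^{p-1}>1,\qquad1<q<2\alpha.$$
Choose $\lambda<1$ with $1<\lambda q^{p-1}<3/2$. For a large number $T_0$ and $i\ge0$, put
$$T_i=T_0^{q^i},\qquad R_i=T_i^\lambda,\qquad\bar\theta_i=T_{i+1}^{-1/2},\qquad\rho_i=T_i^{-\alpha}/\bar\theta_i=T_i^{-(\alpha-q/2)}.$$
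If $\lambda$ is close enough to $q^{1-p}$, there is $\epsilon\in(0,1)$, independent of $T_0$, with
$$\rho_i\le R_i^{-(1-\alpha)-\epsilon},\qquad\bar\theta_i\rho_i\le R_i^{-1-\epsilon},\qquad\rho_i\le R_{i+p}^{-\epsilon}.\tag{4.1}$$

In this section $C$ and $c$ may depend on the fixed parameters, but not on $T_0$ or on any index. For large $T_0$ we have $4R_i\le T_i$, $16T_{i+1}\le R_{i+p}$, and
$$o_i:=\sum_{j\ge1}\rho_{i+jp}\le2\rho_{i+p}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Define
$$\theta_i(t)=\bar\theta_i\,\chi\Big(\frac t{R_i}\Big)\Big(1-\chi\Big(\frac{4t}{R_{i+p}}\Big)\Big),\qquad b_i(t)=\sqrt{\frac\alpha t}\,\chi\Big(\frac t{T_i}\Big)\Big(1-\chi\Big(\frac{4t}{R_{i+p}}\Big)\Big).$$
Both vanish outside $[R_i,R_{i+p}/2]$. We call $[R_i,R_{i+p})$ the *life of stage $i$*. This stage acts on the plane with index $[i]=i\bmod p$. It rotates with frequency $\theta_i$, is damped at rate $b_i^2$, and keeps the residual large on $[T_i,T_{i+1}]$.

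Let $\delta=\epsilon/4$. For $u=(r,s)\in(0,\infty)\times\mathbb R^p$ and $\eta\in\mathbb R^p$, set
$$H(u,\eta)=\kappa(r)+\sum_iH_i(u,\eta),\qquad\kappa(r)=\frac{\delta^2}{1+2\delta}\,r^{2+1/\delta},$$
$$H_i(u,\eta)=\theta_i\,(s_{[i]}-o_i)\,\eta_{[i]}+\tfrac12b_i^2\big((s_{[i]}-o_i)^2-\eta_{[i]}^2\big).$$
Here $\theta_i$ and $b_i$ are evaluated at $t=r^{-1/\delta}$, so $r$ serves as a clock. The function $H$ is concave in $\eta$, and
$$|r^j\partial_r^j\theta_i|\le C\bar\theta_i,\qquad|r^j\partial_r^jb_i|\le Ct^{-1/2}\qquad(j=0,1,2).\tag{4.2}$$

### 4.2 The Orbit

Put $\omega=1/\vartheta-1$, and consider the implicit recursion
$$\begin{aligned}u^{k-1}-u^k&=\nabla_uH(u^k,\eta^k),&\qquad\xi^k&=\nabla_\eta H(u^k,\eta^k),\\ h^k&=h^{k-1}+\xi^k,&\eta^k&=h^k+\omega(\xi^k-\xi^{k-1}).\end{aligned}\tag{4.3}$$
Write $t_k=(r^k)^{-1/\delta}$. We start from $t_0=R_0$, $\xi^0=h^0=\eta^0=0$, and $s_i^0=o_i+\rho_i$ for $0\le i<p$. Introduce the complex numbers
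$$\zeta_i^k=s_{[i]}^k-o_i+\mathrm i\eta_{[i]}^k,\qquad\hat\zeta_i^k=s_{[i]}^k-o_i+\mathrm ih_{[i]}^k,\qquad\Lambda_i^k=b_i(t_k)^2-\mathrm i\theta_i(t_k).$$
When $t_k$ lies in the life of stage $i$, the equations for its plane are
$$\hat\zeta_i^{k-1}-\hat\zeta_i^k=\Lambda_i^k\zeta_i^k,\qquad\xi_{[i]}^k=-\operatorname{Im}(\Lambda_i^k\zeta_i^k),\qquad\zeta_i^k-\hat\zeta_i^k=\mathrm i\omega(\xi_{[i]}^k-\xi_{[i]}^{k-1}).\tag{4.4}$$

**Lemma 4.1.** *For large $T_0$, recursion (4.3) has a solution with $\frac12\le t_k-t_{k-1}\le2$ and the following properties.*

*(a) We have*
$$|\zeta_i^k|\le\begin{cases}C\rho_i&\text{if }t_k\ge R_i/2,\\ C\rho_{i+p}&\text{if }t_k\ge R_{i+p}/8,\\ R_{i+p}^{-2}&\text{if }R_{i+p}/8\le t_k\le R_{i+p}.\end{cases}$$

*(b) $\|s^k\|+\|\eta^k\|\le Ct_k^{-\epsilon}$ and $|\partial_rH_i(u^k,\eta^k)|\le Ct_k^{-1-\epsilon+\delta}$.*

*(c) $\bar\theta_i|\zeta_i^k|\le Ct_k^{-\alpha}$ throughout the life of stage $i$, and $\bar\theta_i|\zeta_i^k|\ge ct_k^{-\alpha}$ if $T_i\le t_k\le2T_{i+1}$.*

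*Proof.* At first we ignore the equation for $r$. Take any finite sequence $t_k$ with increments in $[\frac12,2]$. System (4.4) reduces to a real-linear equation for $\zeta_i^k$ that is close to the identity. It has a unique solution, which depends continuously on $t_k$. We prove (a) and (b) for every such sequence.

*One stage.* Fix $i$ and drop it from $\zeta,\hat\zeta,\Lambda$. Put $\beta_k=\bar\theta_i+1/t_k$ and $e^k=\zeta^k-\hat\zeta^k$. Then $|\Lambda^k|\le\beta_k$ and $|\Lambda^k-\Lambda^{k-1}|\le C\beta_k^2$.

Suppose that $|e^{k-1}|\le\beta_k|\hat\zeta^{k-1}|$. This holds when the stage begins, because the plane is then at rest and $e^{k-1}=0$. By (4.4), $|\hat\zeta^{k-1}|\le2|\zeta^k|+|e^k|$. Hence
$$|\zeta^k-\zeta^{k-1}|=|-\Lambda^k\zeta^k+e^k-e^{k-1}|\le3\beta_k|\zeta^k|+2|e^k|,$$
and consequently
$$|e^k|\le|\omega|\,|\Lambda^k\zeta^k-\Lambda^{k-1}\zeta^{k-1}|\le C\beta_k^2|\zeta^k|+C\beta_k|e^k|.$$
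For large $T_0$ this gives $|e^k|\le C\beta_k^2|\zeta^k|$, which continues the induction. Therefore
$$\zeta^k=(1+O(\beta_k^2))\hat\zeta^k,\qquad\hat\zeta^{k-1}=(1+\Lambda^k+O(\beta_k^3))\hat\zeta^k.\tag{4.5}$$

Over the life of the stage, $\sum\beta_k^3\le C(\bar\theta_i^3R_{i+p}+R_i^{-2})$. This is small because $\lambda q^{p-1}<3/2$. So if the stage is entered with modulus in $[\rho_i/2,2\rho_i]$, then throughout its life
$$c\rho_i\le|\zeta_i^k|\prod_{j\le k}|1+\Lambda_i^j|\le C\rho_i.\tag{4.6}$$

*Passing to the next stage.* Every factor in (4.6) is at least $1$. Between the times $2R_i$ and $R_{i+p}/8$ there are at least $cR_{i+p}$ factors of size at least $(1+1/T_{i+1})^{1/2}$. Since $R_{i+p}/T_{i+1}$ is a fixed positive power of $T_i$, large $T_0$ gives
$$|\zeta_i^k|\le Ce^{-cR_{i+p}/T_{i+1}}\le\min\{\rho_{i+p}/2,\ R_{i+p}^{-2}\}\qquad(R_{i+p}/8\le t_k\le R_{i+p}).$$
Now $\zeta_{i+p}^k=\zeta_i^k+\rho_{i+p}$, and the first $p$ stages are entered with modulus exactly $\rho_i$. By induction, (4.6) holds for all stages. Together with $o_i\le2\rho_{i+p}$, this proves (a).

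The first bound in (b) follows from (a) and the last inequality of (4.1). For the second, (4.2) bounds the contribution of $b_i$ by $Ct_k^{-1-2\epsilon}/r^k$. The derivative $\partial_r\theta_i$ vanishes outside $[R_i,2R_i]\cup[R_{i+p}/4,R_{i+p}/2]$. On this set, $\bar\theta_i|\zeta_i^k|^2\le Ct_k^{-1-\epsilon}$ by (a) and (4.1). This proves (b).

*The clock.* Divide the equation for $r$ by $\kappa'(r^k)=\delta t_k^{-1-\delta}$. At most $p$ stages contribute, so by (b) the equation reads
$$(t_k-t_{k-1})(1+O(1/t_k))=1+O(t_k^{-2\delta}).$$
Given the past, the intermediate value theorem provides a solution $t_k\in[t_{k-1}+\frac12,t_{k-1}+2]$. This constructs the orbit, and shows that $t_k-t_{k-1}=1+O(t_k^{-2\delta})$.

*The power law.* The last estimate gives $1/t_j=\log(t_j/t_{j-1})+O(t_j^{-1-2\delta})$. For $t_k\le R_{i+p}/4$ we therefore have
$$\sum_{j\le k}\log\big(1+b_i(t_j)^2\big)=\alpha\log\max\{1,t_k/T_i\}+O(1).$$
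Also $0\le\log|1+\Lambda_i^j|-\log(1+b_i(t_j)^2)\le1/T_{i+1}$. Since $\bar\theta_i\rho_i=T_i^{-\alpha}$, estimate (4.6) gives (c) for $t_k\le R_{i+p}/4$. The rest of the life is covered by (a). ∎

### 4.3 Convexity along the Orbit

The function $H$ need not be convex in $u$, but it satisfies the convexity inequality at all the points we need.

**Lemma 4.2.** *For large $T_0$ and all $k,l\ge1$,*
$$H(u^l,\eta^k)-H(u^k,\eta^k)-\langle\nabla_uH(u^k,\eta^k),u^l-u^k\rangle\ge0.\tag{4.7}$$

*Proof.* Put $t=\min\{t_k,t_l\}$, $t'=\max\{t_k,t_l\}$ and $\Delta=|r^k-r^l|/t^{-\delta}$. On the middle half of the segment between $r^k$ and $r^l$ we have $\kappa''\ge c/t$. So $\kappa$ contributes at least $c\Delta^2t^{-1-2\delta}$ to (4.7).

A stage contributes only if $t_k$ or $t_l$ lies in its life, and there are at most $2p$ such stages. We show that each contributes at least $-C\Delta^2t^{-1-\epsilon}$. This suffices, since $2\delta<\epsilon$ and $t\ge R_0$ is large.

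Fix such a stage $i$. Then $t<R_{i+p}$ and $t'\ge R_i$. By Lemma 4.1(b) and (4.1), both $|\zeta_i^k|$ and $|\zeta_i^l|$ are at most $Ct^{-\epsilon}$. For $j\in\{k,l\}$, write $\zeta_i^j=S^j+\mathrm iY^j$, $\theta^j=\theta_i(t_j)$ and $b^j=b_i(t_j)$.

*Case 1: $t'>2t$.* Here $\Delta\ge c$. By Lemma 4.1(b), the term containing $\partial_rH_i$ has modulus at most $Ct_k^{-1-\epsilon+\delta}t^{-\delta}\le Ct^{-1-\epsilon}$. The other terms containing $b_i$ are $O(t^{-1-2\epsilon})$. What remains is
$$(\theta^l-\theta^k)S^lY^k.$$
It vanishes if both times lie in $[2R_i,R_{i+p}/4]$. Otherwise we bound it by $\bar\theta_i|\zeta_i^k||\zeta_i^l|$.

- If $t<2R_i$, use Lemma 4.1(a) at the later time. By (4.1), the bound is at most $C\bar\theta_i\rho_i\le Ct^{-1-\epsilon}$.
- If $t\ge2R_i$, then $t'>R_{i+p}/4$. Use Lemma 4.1(c) at the earlier time and (a) at the later time. By (4.1), the bound is at most $Ct^{-\alpha}\rho_{i+p}\le Ct^{-1-\epsilon}$.

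*Case 2: $t'\le2t$.* Here $|k-l|\le Ct\Delta$. For a function $F$ of $r$, let
$$\mathsf T[F]=F(r^l)-F(r^k)-F'(r^k)(r^l-r^k).$$

The rotation term of $H_i$ contributes
$$Y^k\big\{(\theta^l-\theta^k)(S^l-S^k)+\mathsf T[\theta_i]\,S^k\big\}.$$
This vanishes unless both times lie in $[R_i/2,4R_i]$ or both lie in $[R_{i+p}/8,R_{i+p}]$. On either interval, Lemma 4.1(a), (4.1) and (4.4) show that $\bar\theta_i|Y^k|\le Ct^{-1-\epsilon}$ and that each step changes $s_{[i]}$ by at most $C/t$. Hence $|S^l-S^k|\le C\Delta$. By (4.2), the contribution is $O(\Delta^2t^{-1-\epsilon})$.

With $Z=b^lS^l-b^kS^k$, the damping term contributes
$$\tfrac12Z^2+S^k(b^l-b^k)Z-S^kS^l(b^l-b^k)^2+b^k\,\mathsf T[b_i]\,(S^k)^2-\tfrac12\mathsf T[b_i^2]\,(Y^k)^2.$$
The first two terms add up to at least $-\frac12(S^k)^2(b^l-b^k)^2$. By (4.2), the whole expression is at least $-C\Delta^2t^{-1-2\epsilon}$. ∎

*Proof of Theorem 4.1.* For $x\in\mathbb R^{p+1}\times\mathbb R^p$ with first block $u$, define
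$$f(x)=\sup_{k\ge1}\ell_k(x),\qquad\ell_k(x)=H(u^k,\eta^k)+\langle\nabla_uH(u^k,\eta^k),u-u^k\rangle-\langle\eta^k,Kx\rangle.$$
The coefficients of the $\ell_k$ are bounded, so $f$ is finite, convex and Lipschitz. Put
$$x^k=(u^k,\ \xi^k/\sqrt\vartheta),\qquad y^k=h^k+\xi^k,$$
so that $Kx^k=\xi^k$.

*These are the PDHG iterates.* By Lemma 4.2 and the concavity of $H$ in $\eta$,
$$\ell_k(x^l)\le H(u^l,\eta^k)-\langle\eta^k,\xi^l\rangle\le H(u^l,\eta^l)-\langle\eta^l,\xi^l\rangle=\ell_l(x^l).$$
Hence $\nabla\ell_l\in\partial f(x^l)$. By (4.3), $\eta^l=y^{l-1}+(\xi^l-\xi^{l-1})/\vartheta$. Thus
$$\nabla\ell_l=(u^{l-1}-u^l,\ -\sqrt\vartheta\,\eta^l)=x^{l-1}-x^l-K^{\mathsf T}y^{l-1}.$$
Also $y^l-y^{l-1}=K(2x^l-x^{l-1})$. So $(x^k,y^k)$ is generated by (1.1). The iterates and these subgradients tend to zero. Therefore $0\in\partial f(0)$, and $z^\star=0$ is a saddle point.

*Upper bounds.* The clock moves by $O(1/t_k)$ per step. By (4.4) and Lemma 4.1, each plane moves by $O(t_k^{-\alpha})$. Since $t_k=\Theta(k)$, inequality (2.2) gives both upper bounds.

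*Lower bound for $\mathcal R_k$.* Nonexpansiveness of the proximal map gives
$$\|x^{k+1}-x^k\|\le\operatorname{dist}(0,\partial f(x^k)+K^{\mathsf T}y^k)\le\mathcal R_k.$$
Also $\|\xi^k\|\le\mathcal R_k$. For large $k$, choose $i$ with $t_{k+1}\in[T_i,T_{i+1}]$. Then Lemma 4.1(c) and (4.4) give
$$ct_{k+1}^{-\alpha}\le|\Lambda_i^{k+1}\zeta_i^{k+1}|\le\|u^{k+1}-u^k\|+\|\xi^{k+1}\|\le4\mathcal R_k.$$

*Lower bound for $\mathcal G_k$.* Let $t_k\in[T_i,T_{i+1}]$. On $[T_i,2T_{i+1}]$, each step turns $\hat\zeta_i$ by an angle in $[\bar\theta_i/2,2\bar\theta_i]$, by (4.5). Since $1/\bar\theta_i=T_i^{q/2}$ and $q<2$, some $l\ge k$ with $t_l\le2t_k$ satisfies $|\operatorname{Re}\zeta_i^l|\ge|\zeta_i^l|/2$. For this $l$,
$$\|\xi^l\|\ge(\bar\theta_i/2-1/T_i)|\zeta_i^l|\ge ct_k^{-\alpha}.$$
Taking $x=0$ and $y=\xi^l/\|\xi^l\|$ in the definition of $\mathcal G_k$ gives
$$\mathcal G_k\ge f(x^l)-f(0)+\|\xi^l\|\ge ct_k^{-\alpha}.\qquad∎$$

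**Remark 4.1.** Theorem 3.2 cannot be upgraded to a bound for all $t$, even for $m=1$. Given $\alpha\in(1/2,1)$, choose $p$ with $\bar\alpha_p<\alpha$. In the construction, keep only the clock and the plane of the stages $0,p,2p,\dots$. Lemmas 4.1 and 4.2 are unaffected. We obtain one problem in $\mathbb R^3$ with a single linear constraint on which both residuals are at least a constant times $t^{-\alpha}$ infinitely often. So the exponent $1/2$ in Theorem 3.1 is optimal for fixed problems, for every $\vartheta\in(0,4/3)$.

**Remark 4.2.** Let $N(\varepsilon)$ be the first $t$ with $\mathcal R_t\le\varepsilon$. Theorem 3.2 gives
$$\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\le\frac1{\alpha_p}$$
on every problem. By Theorem 4.1, the constant $1/\alpha_p$ is best possible for $p\ge4$.

## 5 Revisit on the Proximal Point Method

For a general monotone operator there is no primal-dual splitting of the space, and each oscillation occupies two dimensions.

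**Theorem 5.1.** *Let $\mathcal A$ be maximal monotone on $\mathbb R^n$, $n\ge2$, with a zero $z^\star$. Let $z^k=(I+\mathcal A)^{-1}z^{k-1}$ and $p=\lfloor n/2\rfloor$.*

*(a) For $1/2<\alpha<\alpha_p$, there are $L$ and $N_0$ depending only on $n$ and $\alpha$ such that every window $[N,N^L]$ with $N\ge N_0$ contains a $t$ with $\|z^t-z^{t-1}\|\le\|z^0-z^\star\|\,t^{-\alpha}$.*

*(b) If $n=2p+1\ge9$ and $\alpha_p<\alpha<1$, then some $\mathcal A$ and $z^0$ satisfy $\|z^t-z^{t-1}\|=\Theta(t^{-\alpha})$.*

*Proof.* (a) Relation (2.1) holds with $P=I$. Lemma 3.1 and (3.2) follow from firm nonexpansiveness, with absolute constants. They imply Lemmas 3.2 and 3.4; the last step in the proof of Lemma 3.4 is now unnecessary.

Expanding $\sum\phi_k\psi_lE_{k,l}$ gives, in place of (3.5),
$$|\langle\phi a,\psi z\rangle+\langle\psi a,\phi z\rangle|\le E(\phi,\psi).$$
In the proof of Lemma 3.5, use all $2p+2$ filters and the matrix with entries $\langle\phi a,\psi z\rangle/(v_iv_jW_j)$. As in (3.11), its $2\times2$ blocks above the diagonal are $\ll1$. Each diagonal block is antisymmetric up to errors $\ll1$, and by (3.9) has an off-diagonal entry of modulus $\approx1$. The matrix is therefore nonsingular, which contradicts $n<2p+2$. So Lemma 3.5 holds, and the proof of Theorem 3.2 applies unchanged.

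(b) Use Theorem 4.1 with $\vartheta=1$, so that $\eta^k=h^k$. Let $\mathcal A$ have the graph
$$\big\{\big((u,\eta),(v,-\xi)\big):(v,-\eta)\in\partial f(u,\xi)\big\}.$$
Up to a change of sign in one block, this is Spingarn's partial inverse of $\partial f$ [17]. It is maximal monotone, and $0\in\mathcal A(0)$. By (4.3), $(u^k,\eta^k)$ is a proximal point orbit of $\mathcal A$. Its steps have order $k^{-\alpha}$, as shown in the proof of Theorem 4.1. ∎

Every firmly nonexpansive map of $\mathbb R^n$ is a resolvent. Part (a) therefore also applies to the Douglas–Rachford iteration for two maximal monotone operators.

## 6 Conclusions

On a fixed finite-dimensional convex problem, the non-ergodic behavior of PrePDHG is described by two exponents. The best exponent guaranteed at all iterations is $1/2$, throughout the range (1.2). The threshold for power laws that can persist is $\alpha_p$, which lies strictly between $1/2$ and $1$. Thus $O(1/t)$ fails in general, while the infinite-dimensional lower bounds are approached only as both dimensions grow.

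The threshold is determined here for every $p\ge4$. For $p=2$ and $p=3$ we have only located it in $[3/4,\,2^{-1/3}]$ and $[3/4,\,2^{-2/5}]$, and for $p=1$ we have only the lower bound $3/4$. The behavior at the endpoint $\alpha=\alpha_p$ and the exact threshold for the proximal point method in even dimensions also remain open.

## References

1. Ma, Y., Cai, X., Jiang, B., Han, D.: Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984 (2023)
2. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
3. Pock, T., Chambolle, A.: Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In: ICCV, pp. 1762–1769 (2011)
4. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5, 119–149 (2012)
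5. He, B., Ma, F., Xu, S., Yuan, X.: A generalized primal-dual algorithm with improved convergence condition for saddle point problems. SIAM J. Imaging Sci. 15, 1157–1183 (2022)
6. Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms. arXiv:2201.00139 (2022)
7. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
8. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Israel J. Math. 29, 329–345 (1978)
9. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer (2016)
10. Lu, H., Yang, J.: On the infimal sub-differential size of primal-dual hybrid gradient method and beyond. arXiv:2206.12061 (2022)
11. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. 30, 1905–1921 (2020)
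12. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
13. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823 (2015)
14. Dafermos, C.M., Slemrod, M.: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. 13, 97–106 (1973)
15. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
16. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307–345 (2017)
17. Spingarn, J.E.: Partial inverse of a monotone operator. Appl. Math. Optim. 10, 247–265 (1983)
18. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
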